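\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\Pack}{P_{\textup{pack}}}
\newcommand{\Part}{P_{\textup{part}}}
\newcommand{\DCP}{P_{\textup{2cover}}}
\newcommand{\Matsui}{P_{\textup{matsui}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof that Matsui polytopes other than the segment\\
are not faces of stable set polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1995 T.~Matsui constructed a family of 0/1-polytopes with an NP-complete
non-adjacency relation. In 2017 A.\,N.~Maksimenko proved that a member of this
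family can be affinely equivalent to a face of a stable set polytope only if it
is a segment. We give a short self-contained proof by counting vertices: a
Matsui polytope has $4k+2$ vertices, while the face in question has to be a
cube. The proof needs only combinatorial equivalence in place of affine
equivalence. It also covers faces of set packing, set partitioning and
three-index assignment polytopes.
\end{abstract}

The \emph{stable set polytope} of a finite simple graph $G=(V,E)$ is
\[
\Stable(G)=\conv\bigl\{\bm w\in\{0,1\}^V \bigm|
 w_i+w_j\le 1 \text{ for all } \{i,j\}\in E\bigr\}.
\]
For a 0/1-matrix $B$ with $n$ columns and four ones in every row, the
\emph{double covering polytope} is
\[
\DCP(B)=\conv\bigl\{\bm x\in\{0,1\}^n \bigm| B\bm x=\bm 2\bigr\}.
\]

In 1975 Chv\'atal~\cite{Chvatal} showed that two stable sets give adjacent
vertices of $\Stable(G)$ exactly when their symmetric difference induces a
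connected subgraph. In contrast, Matsui~\cite{Matsui} found in 1995 a family of
double covering polytopes for which deciding non-adjacency is NP-complete.
Maksimenko~\cite{Maks13} located all double covering polytopes among the faces
of travelling salesman, knapsack and several other polytopes. For stable set
polytopes he obtained negative results. First he excluded one double covering
polytope, the octahedron~\cite{Maks16}. Then, in 2017, he showed that the
segment is the only Matsui polytope affinely equivalent to a face of a stable
set polytope~\cite[Theorem~2]{Maks17}.

The proof in~\cite{Maks17}, the only one we know of, starts from three pairs of
opposite vertices of a supposed face and builds a further pair by a triple
symmetric difference. One lemma checks, in four cases, that this pair consists
of stable sets. A second lemma shows by a pairing argument that the three pairs
can be chosen so that the resulting pair is new.

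Below we replace this construction and both lemmas by one fact: any two vertices
of $\Stable(G)$ lie in a face that is a cube. We prove it in full, but it is not
new. The exchange of connected components behind it is
Chv\'atal's~\cite{Chvatal}. Billera and Sarangarajan~\cite{BS} proved it for the
Birkhoff polytope, and Kaibel~\cite[Section~4.5]{Kaibel} used cubes in stable
set polytopes to bound edge expansion. It also follows from results on the
Boolean quadric polytope of $G$, which has $\Stable(G)$ as a face; see
Padberg~\cite[Theorem~8]{Padberg} and Del Pia and Xu~\cite[Theorem~3]{DX}.
Our contribution is the observation that this fact reduces Maksimenko's theorem
to a count of vertices, and extends it to combinatorial equivalence at no extra
cost.

\section{Definitions and conventions}\label{sec:def}

We speak of \emph{nodes} of graphs and \emph{vertices} of polytopes. The
subgraph induced by $J\subseteq V$ is denoted by $G[J]$, and $\bm 1$ is the
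all-ones vector. For $X\subseteq\{0,1\}^n$, the vertex set of $\conv X$ is $X$.

The faces of a polytope include the polytope itself and the empty set. Two
polytopes are \emph{affinely equivalent} if an affine map takes one bijectively
onto the other, and \emph{combinatorially equivalent} if their face lattices are
isomorphic. The first condition implies the second. A \emph{cube} is a polytope
affinely equivalent to $[0,1]^r$ for some $r\ge0$. It has $2^r$ vertices, and
its nonempty faces are cubes.

We use three elementary properties of faces. Turning some valid inequalities
into equations defines a face. The intersection of two faces is a face of each
of them. A face that contains the midpoint of two points of the polytope
contains both points.

For an arbitrary 0/1-matrix $B$, the \emph{set packing polytope} $\Pack(B)$ and
the \emph{set partitioning polytope} $\Part(B)$ are the convex hulls of the
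0/1-solutions of $B\bm x\le\bm1$ and of $B\bm x=\bm1$, respectively. Thus
$\Part(B)$ is a face of $\Pack(B)$. Also $\Pack(B)=\Stable(G)$, where $G$ joins
two columns of $B$ if they have a one in a common row. Three-index assignment
polytopes have the form $\Part(B)$ by definition. Hence every face of a polytope
from these three families is a face of a stable set polytope.

\section{Matsui polytopes}

We use the description from~\cite{Maks17}. Let $A\in\{0,1\}^{m\times n}$,
$m\ge1$, have exactly three ones in each row. The \emph{Matsui polytope}
$\Matsui(A)$ is the convex hull of all 0/1-vectors $\bm x$, with coordinates
$y_1,y_2,y_3$ and $x_j,\bar x_j,x'_j$ for $1\le j\le n$, such that
\begin{align}
x_j+\bar x_j&=1 &&\text{for } 1\le j\le n, \label{eq:1}\\
y_1+y_2+x'_j+\bar x_j&=2 &&\text{for } 1\le j\le n, \label{eq:2}\\
y_3+x_i+x'_j+x'_l&=2 &&\text{for each row of } A. \label{eq:3}
\end{align}
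In~\eqref{eq:3}, the indices $i,j,l$ are the positions of the ones in the row,
in any fixed order. The symmetry and the vertex count that follow already appear
in~\cite{Maks17}.

In each equation the right-hand side is half the number of terms on the left.
So the complementation $\bm x\mapsto\bm1-\bm x$ permutes the vertices. If
$y_1=y_2=0$, then \eqref{eq:2}, \eqref{eq:1} and~\eqref{eq:3} give in turn
$x'_j=\bar x_j=1$, $x_j=0$ and $y_3=0$. These values satisfy the system and
define a vertex $\bm x^0$. By complementation, $\bar{\bm x}^0=\bm1-\bm x^0$ is
the only vertex with $y_1=y_2=1$.

\begin{property}\label{prop:span}
The only face of $\Matsui(A)$ that contains both $\bm x^0$ and $\bar{\bm x}^0$
is the whole polytope.
\end{property}

Indeed, such a face contains the point $\bm1/2$, which is the midpoint of
$\bm x$ and $\bm1-\bm x$ for every vertex $\bm x$.

\begin{property}\label{prop:count}
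The polytope $\Matsui(A)$ has $4k+2$ vertices for some integer $k\ge0$.
\end{property}

Indeed, the vertices other than $\bm x^0$ and $\bar{\bm x}^0$ fall into four
classes, in which $(y_1,y_2,y_3)$ equals
\[
(0,1,1),\qquad (1,0,1),\qquad (0,1,0),\qquad (1,0,0).
\]
Swapping $y_1$ and $y_2$ preserves the system. It exchanges the first class with
the second, and the third with the fourth. Complementation exchanges the second
class with the third. So the four classes have the same size~$k$.

\begin{theorem}\label{thm:main}
Suppose that $\Matsui(A)$ is combinatorially equivalent (in particular, affinely
equivalent) to a face of $\Stable(G)$ for some graph $G$. Then $\Matsui(A)$ is a
segment.
\end{theorem}

The affine case is Theorem~2 of~\cite{Maks17}. By the last paragraph of
Section~\ref{sec:def}, one may replace $\Stable(G)$ by any set packing, set
partitioning or three-index assignment polytope.

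\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cube}
Any two vertices $\bm u$ and $\bm v$ of $\Stable(G)$ lie in a face that is a
cube.
\end{lemma}

\begin{proof}
Put $J=\{i\in V\mid u_i\ne v_i\}$. The inequalities $0\le w_i\le1$ and the edge
inequalities are valid for $\Stable(G)$, so the equations
\begin{equation}\label{eq:face}
w_i=u_i \quad (i\notin J),\qquad
w_i+w_j=1 \quad (\{i,j\}\text{ an edge of } G[J])
\end{equation}
define a face $Q$. It contains $\bm u$ and $\bm v$, because for an edge $\{i,j\}$
of $G[J]$ the numbers $u_i+u_j$ and $v_i+v_j$ are at most $1$ and add up to $2$.

Let $C_1,\dots,C_c$ be the connected components of $G[J]$, isolated nodes
included. Let $\bm d^t$ be the vector equal to $\bm v-\bm u$ on $C_t$ and to
zero elsewhere. By~\eqref{eq:face}, a vertex $\bm w$ of $Q$ is determined on
$C_t$ by its value at one node of $C_t$. So it agrees on all of $C_t$ either
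with $\bm u$ or with $\bm v$, that is,
\[
\bm w=\bm u+\varepsilon_1\bm d^1+\dots+\varepsilon_c\bm d^c,
\qquad \varepsilon_1,\dots,\varepsilon_c\in\{0,1\}.
\]
Conversely, take any $\bm w$ of this form. An edge of $G$ meets at most one
$C_t$, so $\bm w$ agrees with $\bm u$ at both its ends or with $\bm v$ at both
its ends. Hence the 0/1-vector $\bm w$ satisfies the edge inequalities
and~\eqref{eq:face}, and is a vertex of $Q$. The vectors $\bm d^t$ are nonzero
and have disjoint supports, so $Q$ is a cube.
\end{proof}

Now let $\Matsui(A)$ be combinatorially equivalent to a face $H$ of
$\Stable(G)$. Let $\bm u$ and $\bm v$ be the vertices of $H$ corresponding to
$\bm x^0$ and $\bar{\bm x}^0$, and let $Q$ be the cube given by
Lemma~\ref{lem:cube}. The face $H\cap Q$ of $H$ contains $\bm u$ and $\bm v$, so
it equals $H$ by Property~\ref{prop:span}. Thus $H$ is a face of the cube $Q$,
and Property~\ref{prop:count} gives
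\[
2(2k+1)=2^r
\]
for some integer $r$. Therefore $k=0$, and $\Matsui(A)$ is a segment. \qed

\begin{remark}
The proof of Property~\ref{prop:span} applies to two opposite vertices of any
centrally symmetric polytope. So the same argument shows that every nonempty
centrally symmetric face of $\Stable(G)$ is a cube. Every $\DCP(B)$ is invariant
under complementation, and $[0,1]^r$ is the stable set polytope of an edgeless
graph. Hence a nonempty double covering polytope is affinely equivalent to a
face of a stable set polytope if and only if it is a cube. This includes the
result of~\cite{Maks16} on the octahedron.
\end{remark}

\end{document}
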